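# Cointegration in high frequency data under arbitrary volatility and jump activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the model of Clinet and Potiron (2021), in which two prices with jumps are sampled with step $\Delta$ up to time $T$ and their continuous parts may be cointegrated. The volatility matrix is now a general predictable process, and the jump activity $r$ is any number in $[0,2)$. We show that the minimax rate for the cointegrating coefficient is $\Delta^{1-r/2}\vee\Delta^{1/(1+r)}T^{-r/(2+2r)}$, up to logarithms, and give a feasible central limit theorem in which the jumps need not vanish. We then construct a Dickey-Fuller residual based test with the classical null limit, although volatility need not be ergodic, smooth, driven by a common factor or free of leverage. In the model of Clinet and Potiron it has the same local power as their test. Finally, we determine up to logarithms how close to one the residual autoregressive root can be while cointegration remains detectable.

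**Keywords:** cointegration; deflation; high frequency data; infinite variation jumps; minimax rate; residual based test; truncation

## 1 Introduction

Two prices can each wander without bound while a linear combination of them stays small. The procedure of Engle and Granger (1987) looks for such a combination by regression, and then applies a Dickey-Fuller (DF) test to the residuals. Phillips and Ouliaris (1990) derived its null distribution. Intraday prices do not fit their assumptions, since they jump and their volatility is unstable.

Clinet and Potiron (2021), henceforth CP, carried the procedure over to Itô semimartingales observed $n$ times on $[0,T]$, with $\Delta=T/n\to0$. They discard large returns and divide the others by a local volatility estimate. They prove that least squares is then consistent (their Theorem 3.6), and that the DF statistic has its classical null limit and gives a consistent test (their Theorem 4.2 and Proposition 4.3).

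Three questions remain from that work. First, the non-ergodic part of volatility must be a single exogenous factor shared by the two prices, and their Remark 2.1 states the case of different factors as an open problem. Second, the jumps must be summable, and their Section 2 asks whether this can be relaxed. Third, a rate and a limit law for the estimator are obtained only under their Assumption [D], which forces the jumps to shrink to zero with $\Delta$.

The first question is related to the literature on non-stationary volatility. Beare (2018) obtains pivotal unit root tests by deflation when volatility is deterministic. For cointegration, the null limits in Cavaliere, Rahbek and Taylor (2010) and Boswijk and Zu (2022) depend on the volatility path, so these authors use the bootstrap. Boswijk, Cavaliere, Georgiev and Rahbek (2021) justify the wild bootstrap under non-stationary stochastic volatility, with conditions that exclude leverage.

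The other two are related to the literature on level shifts. Gregory and Hansen (1996), Maki (2012) and Schweikert (2022) study cointegrating regressions with isolated breaks. Laurent and Shi (2022) treat univariate unit root tests at high frequency with jumps. We know of no optimal rate when the shifts are infinitely many and depend on the prices.

Our contribution has two parts. For estimation, Theorems 3.1 and 3.2 give a rate for every $r<2$, a lower bound matching it up to logarithms, and a standard normal limit without Assumption [D]. On a fixed horizon the optimal error is, up to logarithms, $n^{-1/(1+r)}$ for $r\le1$ and $n^{-(1-r/2)}$ for $r\ge1$. For testing, Theorem 4.1 gives the Phillips-Ouliaris limit for a general volatility matrix, together with consistency and the local limit of CP. Theorem 4.3 covers drifts and non-summable jumps. It shows that the smallest detectable distance from a unit root is $n^{-1}\vee\Delta^{2-(r\wedge1)}$, again up to logarithms.

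Several ingredients are borrowed. Truncation is due to Mancini (2009), and our block averages are a form of pre-averaging (Jacod et al., 2009). The deflator combines exponential smoothing with the recursion of Widrow and Hoff (1960). We analyse it by a telescoping argument of the kind used by Gibbs and Candès (2021) in conformal prediction. Variance-stabilizing martingale weights appear in Hadad et al. (2021). Our lower bounds match characteristic functions on a band of frequencies, as do Cai and Jin (2010) and Jacod and Reiss (2014).

The results have limitations. The optimal tuning depends on $r$, and logarithmic gaps remain between the upper and lower bounds. Under Assumption [D], the estimator of CP has the exact rate $n$, which ours does not reach. Like CP, we treat two assets without microstructure noise. We report no simulations and make no claim about finite samples.

Section 2 sets out the model, Section 3 deals with estimation, Section 4 with testing, and Section 5 concludes. The proofs are in the Appendix.

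## 2 The framework: general volatility and jumps

We observe $U=(X,Y)^\top$ at the times $t_i=i\Delta$, $0\le i\le n$, and $T=n\Delta$. For a process $V$ and an integer $i$, write $V_i=V_{t_i}$ and $\Delta V_i=V_i-V_{i-1}$. As in CP,
$$U_i=U_i^c+J_i,\qquad Y_i^c=c_0+\alpha_0X_i^c+\epsilon_i,\qquad \epsilon_i=\rho\epsilon_{i-1}+\Delta Z_i,\qquad \epsilon_0=Z_0=0, \tag{2.1}$$
with $\rho\in[0,1]$. There is no cointegration when $\rho=1$.

The pair $S=(X^c,Z)^\top$ is a continuous local martingale with bracket $\int_0^t\Gamma_s\,ds$, where $\Gamma$ is predictable. The process $J=(J^X,J^Y)^\top$ has jump measure $\mu$, with compensator $\nu=F_t(dx)dt$. Given $r\in[0,2)$, we suppose that
$$J=\begin{cases}x*\mu&\text{if }r<1,\\ \int_0^\cdot b_t\,dt+x1_{\{|x|\le1\}}*(\mu-\nu)+x1_{\{|x|>1\}}*\mu&\text{if }r\ge1,\end{cases}$$
and we put $b=0$ in the first case. Thus prices with a drift are covered by taking $r\ge1$. The dependence between $S$, $\Gamma$ and $J$ is unrestricted.

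Limits are taken as $n\to\infty$. Everything may depend on $n$, except $r$ and two constants $p\in[4,\infty]$ and $K_0\ge2$. The following assumption is always in force.

**Assumption [M]:** $|\alpha_0|\le K_0$ and, for all $t\le T$, the operator norm $\|\Gamma_t\|$ has $L^p$ norm at most $K_0$, and
$$\mathbb E\Big[|b_t|+\int(|x|^r\wedge1)F_t(dx)\Big]\le K_0. \tag{2.2}$$

For the minimax statements, let $\mathcal P_n(r)$ be the class of models that satisfy [M] with $p=\infty$ and have $\int_{t_{i-1}}^{t_i}\Gamma_t\,dt\succeq\Delta I/K_0$ for all $i$. These statements concern the regime
$$\Delta\to0,\qquad 1\le T\le\Delta^{-K_0}. \tag{2.3}$$
Our limit theorems hold along every sequence of models that meets their assumptions. They are therefore uniform over $\mathcal P_n(r)$.

The thresholds below involve $\ell(N)=N^{1/(2p)}\log N$, which equals $\log N$ when $p=\infty$.

## 3 Estimation of the cointegrating relation

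### 3.1 Construction of the estimator

In a regression on cumulated truncated returns, a jump that escapes truncation stays in the residual for the rest of the sample. We confine its effect to one block.

For an integer $k$, put
$$N=\lfloor n/(4k)\rfloor,\qquad h=k\Delta,\qquad s=\sqrt{\Delta/k},\qquad \ell=\ell(N),\qquad u=\ell s .$$
Block $j\le N$ is $[t_o,t_{o+4k}]$, where $o=4k(j-1)$. Define
$$D_jV=\frac1k\sum_{i=1}^k(V_{o+3k+i}-V_{o+i}),\qquad \xi_j=X_{o+2k}-X_{o+k}.$$
Averaging makes $D_j\epsilon$ of order $s$, so jumps much smaller than $\sqrt\Delta$ become visible. The return $\xi_j$ over the second quarter of the block serves as an instrument. Its correlation with $\epsilon$ dies out during the third quarter.

Let $\widetilde\alpha$ be a weighted median of the ratios $D_jY/D_jX$, with weights $w_j=((D_jX)^2/h)\wedge\ell^2$. Let $\mathbf 1_j$ be the indicator of
$$|\xi_j|\vee|D_jX|\le\ell\sqrt h\quad\text{and}\quad|D_jY-\widetilde\alpha D_jX|\le u.$$
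The estimator is
$$\widehat\alpha=\frac{\sum_j\mathbf 1_j\xi_jD_jY}{\sum_j\mathbf 1_j\xi_jD_jX}. \tag{3.1}$$
The intercept needs no separate theory, since $Y_0-\widehat\alpha X_0$ estimates $c_0$ with error $-X_0(\widehat\alpha-\alpha_0)$.

The variance of the score need not stabilize under [M], so for inference we reweight. Put $m=\lceil\log N\rceil$ and $\gamma=m^{-1/2}$, and assign block $j$ to group $g(j)=\lceil jm/N\rceil$. Set
$$\widehat v_g=\frac m{N\Delta^2}\sum_{j:\,g(j)=g}\mathbf 1_j\xi_j^2(D_jY-\widehat\alpha D_jX)^2,\qquad a_1=1,\qquad a_{g+1}=a_g+\gamma(\widehat v_g-a_g).$$
Let $\widehat\alpha^*$ be (3.1) with $\xi_j^*=\xi_j/\sqrt{a_{g(j)}}$ in place of $\xi_j$ and the same indicators. Its normalizer is
$$\mathcal I_n=\frac1{\Delta\sqrt N}\sum_j\mathbf 1_j\xi_j^*D_jX.$$

### 3.2 Assumptions

We require cointegration and a non-degenerate regressor.

**Assumption [E]:** $T\ge1$ and $\rho\le1-1/K_0$. The proportion of indices $i\le n$ with $\int_{t_{i-1}}^{t_i}\Gamma^{11}_t\,dt<\Delta/K_0$ tends to zero in probability.

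The block length must satisfy
$$k\ge\log^2n,\qquad N\to\infty,\qquad \chi:=k^2u^{2-r}\to0. \tag{3.2}$$

### 3.3 Asymptotic theory under cointegration

**Theorem 3.1.** *Assume [E] and (3.2).*

*(i) We have $\widehat\alpha-\alpha_0=O_{\mathbb P}\big((nk)^{-1/2}+ku^{2-r}\big)$.*

*(ii) Suppose also that $\chi\sqrt N\log N\to0$, and that both diagonal entries of $\int_{t_{i-1}}^{t_i}\Gamma_t\,dt$ are at least $\Delta/K_0$ for all $i$. Then $1/\mathcal I_n=O_{\mathbb P}((nk)^{-1/2})$ and*
$$\mathcal I_n(\widehat\alpha^*-\alpha_0)\to^d\mathcal N(0,1).$$

Balancing the two terms in (i) leads to
$$k_*=1\vee(T\Delta^{1-r})^{-1/(1+r)},\qquad \psi_n=\Delta^{1-r/2}k_*^{r/2}=\Delta^{1-r/2}\vee\Delta^{\frac1{1+r}}T^{-\frac r{2+2r}}.$$

**Theorem 3.2.** *Assume (2.3), and let $r\in[0,2)$.*

*(i) Take $k=\lceil\log^2n\vee(k_*/\log^8n)\rceil$. Uniformly over the models in $\mathcal P_n(r)$ with $\rho\le1-1/K_0$,*
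$$\widehat\alpha-\alpha_0=O_{\mathbb P}(\psi_n\log^4n).$$
*If $k_*\ge\log^{10}n$, then Theorem 3.1(ii) applies and $1/\mathcal I_n=O_{\mathbb P}(\psi_n\log^4n)$.*

*(ii) With the infimum taken over all estimators,*
$$\liminf_n\ \inf_{\check\alpha}\ \sup_{\mathcal P_n(r),\,\rho=0}\mathbb P\Big(|\check\alpha-\alpha_0|\ge\frac{\psi_n}{2\log^2n}\Big)\ge\frac12.$$
*For $r<1$ this remains true when $\Gamma$ is constant and $X$ is a Brownian motion.*

So for $r>0$ no estimator attains over $\mathcal P_n(r)$ the rate $n$ that CP obtain under Assumption [D]. Moreover, once $T$ exceeds $\Delta^{r-1}$, a longer horizon no longer improves the rate.

## 4 Residual based test for cointegration

### 4.1 Construction of the test and limit theory

A matrix deflator faces two obstacles. The matrix $\Gamma$ may be too irregular to be forecast, and a time-varying matrix generally destroys the cointegrating relation. We deal with the first by feedback: the deflator is corrected whenever the realized covariance of its output is off target. We deal with the second by making the deflator triangular in a basis estimated from the start of the sample.

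In this section, $m$ and $u$ denote new tuning parameters with
$$m\to\infty,\qquad m^2/n\to0,\qquad \ell(n)\sqrt\Delta\le u\le1,\qquad m\big(u^{2-r}+Tu^{2-2r}\big)\to0. \tag{4.1}$$
No other restriction is put on $T$. Let $\gamma=m^{-1/2}$, $j(i)=\lceil im/n\rceil$, and let $I_j=\{i:j(i)=j\}$ be the $j$-th block. Define
$$\widetilde U_i=T^{-1/2}\sum_{l\le i}\Delta U_l1_{\{|\Delta U_l|\le u\}},\qquad C_j=m\sum_{i\in I_j}\Delta\widetilde U_i\Delta\widetilde U_i^\top .$$

Let $\mathbf n$ be a unit vector minimizing $\max_{i\in I_1}|\mathbf n^\top\widetilde U_i|$. Let $P$ be a matrix with $PC_1P^\top=I$ whose first row is proportional to $\mathbf n^\top$. Both are chosen as measurable functions of the first block.

Put $G_j=PC_jP^\top$. Starting from $a_2=d_2=1$ and $\lambda_2=0$, define for $j\ge2$
$$H_j=\begin{pmatrix}a_j^{-1/2}&0\\-\lambda_jd_j^{-1/2}&d_j^{-1/2}\end{pmatrix},\qquad Q_j=H_jG_jH_j^\top,$$
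$$a_{j+1}=a_j\{1+\gamma(Q_j^{11}-1)\},\quad d_{j+1}=d_j\{1+\gamma(Q_j^{22}-1)\},\quad \lambda_{j+1}=\lambda_j+\gamma Q_j^{12}. \tag{4.2}$$
The deflated prices are
$$V_i=\sum_{l\le i}A_{j(l)}\Delta\widetilde U_l,\qquad A_1=0,\qquad A_j=P^{-1}H_jP\quad(j\ge2).$$

Regress the second coordinate of $V_i$ on the first and a constant, over $1\le i\le n$. Let $\widehat\epsilon_0,\dots,\widehat\epsilon_n$ be the residuals. Our statistic is their DF $t$-ratio,
$$\Psi=\frac{\widehat\phi\,(\sum_i\widehat\epsilon_{i-1}^2)^{1/2}}{\{n^{-1}\sum_i(\Delta\widehat\epsilon_i-\widehat\phi\widehat\epsilon_{i-1})^2\}^{1/2}},\qquad \widehat\phi=\frac{\sum_i\widehat\epsilon_{i-1}\Delta\widehat\epsilon_i}{\sum_i\widehat\epsilon_{i-1}^2}.$$
We set $\Psi=0$ if some step is undefined.

Beyond [M], we only need the block averages $\overline\Gamma_j=\frac mT\sum_{i\in I_j}\int_{t_{i-1}}^{t_i}\Gamma_t\,dt$ to neither explode nor degenerate.

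**Assumption [V]:** $\max_{j\le m}(\|\overline\Gamma_j\|+\|\overline\Gamma_j^{-1}\|)=O_{\mathbb P}(1)$.

This holds for every predictable $\Gamma$ with eigenvalues in $[1/K_0,K_0]$, and throughout $\mathcal P_n(r)$. The next assumption describes a common volatility factor. We use it only to compare local power with CP.

**Assumption [P]:** There are a positive definite matrix $\Omega$ and a deterministic càglàd function $\sigma$ on $[0,1]$, bounded away from zero, such that $\overline\Gamma_1\to^{\mathbb P}\sigma_{0+}^2\Omega$ and $m^{-1}\sum_j\|\overline\Gamma_j-\sigma_{j/m}^2\Omega\|\to^{\mathbb P}0$.

For a continuous path $w=(w^1,w^2)$ on $[0,1]$, let $\mathsf b$ and $w^\perp$ be the slope and the residual of the $L^2[0,1]$ regression of $w^2$ on $w^1$ and a constant. Put
$$\mathcal D(w)=\frac{(w^\perp_1)^2-(w^\perp_0)^2-(1+\mathsf b^2)}{2\{(1+\mathsf b^2)\int_0^1(w^\perp_v)^2dv\}^{1/2}}.$$
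Let $W$ be a standard planar Brownian motion. Then $\mathcal D(W)$ is the Phillips-Ouliaris limit with an intercept, with the stochastic integral written out by Itô's formula.

**Theorem 4.1.** *Assume [V] and (4.1).*

*(i) If $\rho=1$, then $\Psi\to^d\mathcal D(W)$.*

*(ii) If $n(1-\rho)/m^2\to\infty$, in particular if $\rho<1$ is fixed, then $\Psi\to^{\mathbb P}-\infty$.*

*(iii) If $\rho=1-\beta/n$ with $\beta\ge0$ fixed and [P] holds, then $\Psi\to^d\mathcal D(W^1,W^{2,\beta})$, where $\varrho=\Omega_{12}/\sqrt{\det\Omega}$ and*
$$W^{2,\beta}_v=W_v^2-\beta\int_0^v\sigma_t^{-1}\int_0^te^{-\beta(t-z)}\sigma_z\,d(W_z^2+\varrho W_z^1)\,dt .$$

The limit in (iii) is that of Theorem 4.2 in CP, where $W^{2,\beta}$ is called $\xi(\beta)$. We now check that their models are covered.

**Remark 4.2.** In CP, $r<1$, $p\ge8$, $T\to\infty$ and $\Gamma_t=\sigma_{t/T}^2\Sigma_t$. Here $\sigma$ is as in [P] (their proofs use its positive lower bound), and
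$$\varepsilon(T)=\sup_{v\in[0,1]}\mathbb E\Big\|T^{-1}\int_{vT}^T\Sigma_t\,dt-(1-v)\Omega\Big\|^2\to0.$$
Their Assumption [C] provides $\overline\omega<\frac12-\frac3{2p}$ such that $T^e\Delta\to0$ for $e=\frac1{2\overline\omega(1-r)}\vee\frac4{p(1/2-\overline\omega)}$. For such a model, [V], [P] and (4.1) hold with $u=\Delta^{\overline\omega}$ and any $m\to\infty$ that grows slowly enough.

*Proof.* Put $\ell_0=\Delta^{\overline\omega-1/2}$. Eventually $T\le\ell_0^{p/4}$ and $\Delta^{-1}\le\ell_0^{2p/3}$. Hence $n\le\ell_0^p$, and $\ell(n)\le\ell_0$ for large $n$. Also $Tu^{2-2r}\to0$. This gives (4.1) for slowly growing $m$.

If $m^3\varepsilon(T)\to0$, a union bound shows that the block averages of $\Sigma$ converge to $\Omega$ in probability, uniformly in $j$. This gives [V]. It also gives [P], because the average over the blocks of the oscillation of $\sigma^2$ tends to zero. ∎

### 4.2 Testing with drifts and non-summable jumps

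When $r\ge1$, or when the horizon is very long, (4.1) cannot hold for the full sample. It does hold for a suitable initial stretch, and discarding the rest costs only logarithms in the detection rate. Put
$$\vartheta_n=n^{-1}\vee\Delta^{2-(r\wedge1)}.$$
Let $\Psi'$ be the statistic computed from the first $n'=\lfloor1/(\vartheta_n\log^3n)\rfloor$ returns. We use $m=\lceil\log\log n\rceil$, with $u=\sqrt\Delta\log n$ if $r<1$ and $u=1/\log n$ if $r\ge1$.

**Theorem 4.3.** *Assume (2.3), and let $r\in[0,2)$.*

*(i) Uniformly over $\mathcal P_n(r)$, we have $\Psi'\to^d\mathcal D(W)$ if $\rho=1$, and $\Psi'\to^{\mathbb P}-\infty$ if $1-\rho\ge\vartheta_n\log^4n$.*

*(ii) Let $0<1-\rho_n\le\vartheta_n/\log^2n$. There are two models in $\mathcal P_n(r)$, one with $\rho=1$ and one with $\rho=\rho_n$, under which the total variation distance between the laws of the observations tends to zero. The two error probabilities of any test therefore sum to at least $1-o(1)$.*

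This answers the question on non-summable jumps. The classical null limit and consistency extend to every $r<2$. Uniform power against $\rho=1-\beta/n$ does not: it is impossible when $T\Delta^{1-(r\wedge1)}/\log^2n\to\infty$. For $r<1$, the restriction that (4.1) puts on the horizon is thus sharp up to logarithms for such local power.

## 5 Final remarks

The classical critical values of the residual based test can be kept under any non-degenerate volatility matrix, because the deflator never has to estimate that matrix. Jumps, in contrast, have a cost that no procedure avoids, measured by $\psi_n$ and $\vartheta_n$. The exact logarithmic factors, adaptation to $r$ and microstructure noise remain open.

## Appendix: Proofs

### A.1 Notation

The letter $K$ denotes a constant that is independent of $n$ and may change from line to line. For an interval $\mathcal J$, $\operatorname{osc}_{\mathcal J}$ and $\operatorname{Var}_{\mathcal J}$ denote oscillation and total variation on $\mathcal J$. We write $\mathbf e_2=(0,1)^\top$, and $d_{TV}$ for the total variation distance. A positive sequence is *bounded below in probability* if its inverse is $O_{\mathbb P}(1)$.

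We use two standard limit theorems.

* Continuous local martingales started at zero, whose brackets converge in probability at each time to a deterministic continuous function, converge weakly to the Gaussian martingale with that bracket (Jacod and Shiryaev, 2003, Chapter VIII).
* If a martingale difference array satisfies $\mathbb E\max_jy_{nj}^2\to0$ and $\sum_jy_{nj}^2\to^{\mathbb P}1$, then $\sum_jy_{nj}\to^d\mathcal N(0,1)$ (McLeish, 1974).

### A.2 Estimates and preliminary lemmas

Let $f_1,\dots,f_N$ be deterministic vector functions with $\int|f_j|^2dt\le K$, and put $\mathsf M_j=\sup_t|\int_0^tf_j^\top dS|$. Then
$$\mathbb E\,\mathsf M_j^8\le K,\qquad \max_{j\le N}\mathsf M_j=o_{\mathbb P}(\ell(N))\quad\text{as }N\to\infty. \tag{A.1}$$
Indeed, for $p<\infty$ the Burkholder-Davis-Gundy and Minkowski inequalities bound $\mathsf M_j$ in $L^{2p}$. For $p=\infty$ the brackets are bounded, so the tails are sub-Gaussian.

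For $u\in(0,1]$, write $J=M+B+J^>$, where $J^>$ is the sum of the jumps of norm larger than $u$. We take $M=0$ if $r<1$, and $M=x1_{\{|x|\le u\}}*(\mu-\nu)$ if $r\ge1$.

**Lemma A.1.** *Fix $\varpi>0$. For an interval $\mathcal J$, put $\pi=|\mathcal J|u^{-r}$. Let $E$ be the event that $J^>$ jumps in $\mathcal J$ or $\operatorname{osc}_{\mathcal J}J>\varpi u$, and let $R=\operatorname{Var}_{\mathcal J}B+(u+\operatorname{osc}_{\mathcal J}M)1_E$. Then*
$$\mathbb E(\operatorname{osc}_{\mathcal J}M)^2+\mathbb E(u\wedge\operatorname{osc}_{\mathcal J}J)^2\le Ku^2\pi,\qquad \mathbb ER\le Ku\pi .$$

*Proof.* For $r<1$, $B$ is the sum of the jumps of norm at most $u$. For $r\ge1$, it has derivative $b_t-\int_{u<|x|\le1}xF_t(dx)$. In both cases (2.2) gives $\mathbb E\operatorname{Var}_{\mathcal J}B\le Ku\pi$.

It also gives $\mathbb P(J^>\text{ jumps in }\mathcal J)\le K\pi$ and, with Doob's inequality, the bound on $M$. Markov's inequality now yields $\mathbb P(E)\le K\pi$, and the Cauchy-Schwarz inequality yields the bound on $R$. Finally,
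$$(u\wedge\operatorname{osc}_{\mathcal J}J)^2\le K\{(\operatorname{osc}_{\mathcal J}M)^2+u\operatorname{Var}_{\mathcal J}B+u^21_E\}.\qquad∎$$

**Lemma A.2.** *Let $\gamma\le1/2$, $v_j\ge0$, $a_{j_0}>0$ and $a_{j+1}=a_j+\gamma(v_j-a_j)$. Then*
$$\Big|\sum_{j=j_0}^l\Big(\frac{v_j}{a_j}-1\Big)\Big|\le\frac1\gamma\Big|\log\frac{a_{l+1}}{a_{j_0}}\Big|+\gamma\sum_{j=j_0}^l\Big(\frac{v_j}{a_j}-1\Big)^2.$$

*Proof.* Apply $|\log(1+y)-y|\le y^2$, valid for $y\ge-1/2$, with $1+y=a_{j+1}/a_j$, and sum over $j$. ∎

The next lemma hides a shift of a Gaussian variable by means of jumps, at a cost linear in the shift.

**Lemma A.3.** *Let $r<1$. For each $\theta\in\mathbb R$ there are variables $\zeta^\pm(\theta)$, with laws measurable in $\theta$, such that for an independent standard normal $\varepsilon$,*
$$d_{TV}\big(\varepsilon+\zeta^+(\theta),\ \varepsilon+\theta+\zeta^-(\theta)\big)\le Kn^{-4},\qquad \mathbb E|\zeta^\pm(\theta)|^r\le K|\theta|\sqrt{\log n}.$$
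*Here $K$ does not depend on $\theta$, and $0^0=0$.*

*Proof.* Let $\omega$ be smooth and even, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Let $f_1$ be the real Schwartz function with $\int e^{ivz}f_1(z)dz=iv\omega(v)$. Put $\tau=8\sqrt{\log n}$ and $f(z)=\tau^2f_1(\tau z)$.

Take $\zeta^\pm$ compound Poisson, with Lévy densities the positive and negative parts of $\theta f$. Subadditivity of $|z|^r$ gives
$$\mathbb E|\zeta^\pm|^r\le|\theta|\int|z|^r|f(z)|dz=K|\theta|\tau^{1-r}.$$

For $|v|\le\tau$ we have $\int(e^{ivz}-1)f(z)dz=iv$. Hence the difference $\mathfrak m$ between the laws of $\zeta^+$ and $\theta+\zeta^-$ has a Fourier transform that vanishes on $[-\tau,\tau]$. Its convolution with the normal density therefore equals $\mathfrak m*g$, where $g$ has Fourier transform $\widehat g(v)=e^{-v^2/2}(1-\omega(2v/\tau))$. Finally,
$$\|\mathfrak m*g\|_1\le2\|g\|_1\le K(\|\widehat g\|_2+\|\widehat g'\|_2)\le Ke^{-\tau^2/16}=Kn^{-4}.\qquad∎$$

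We will need to realize prescribed increments by jumps. Suppose that $\mathsf d_i$ is $\mathcal F_{t_{i-1}}$-measurable, and let $J^Y$ jump by $\mathsf d_i$ at an independent time $\tau_i$, uniform on $(t_{i-1},t_i)$ and revealed when it occurs. Its intensity is $1_{\{t\le\tau_i\}}/(t_i-t)$. So for $t$ in that interval and $\varphi\ge0$ with $\varphi(0)=0$,
$$\mathbb E\int\varphi(|x|)F_t(dx)=\Delta^{-1}\mathbb E\varphi(|\mathsf d_i|). \tag{A.2}$$
Any auxiliary randomness used to draw the $\mathsf d_i$ is taken to be $\mathcal F_0$-measurable and independent of the Brownian motions.

### A.3 Proof of Theorem 4.1

Let $\Lambda=\begin{pmatrix}1&0\\\alpha_0&1\end{pmatrix}$. Then $\Delta U_i^c=\Lambda(\Delta S_i+g_i\mathbf e_2)$, where
$$g_i=-(1-\rho)\epsilon_{i-1}=-(1-\rho)\sum_{l<i}\rho^{i-1-l}\Delta Z_l. \tag{A.3}$$
The weights in (A.3) sum to at most one. Steps 1 to 3 hold for every $\rho\in[0,1]$.

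**Step 1: truncation.** By (A.1) and (A.3), $\max_i|\Delta U_i^c|\le u/2$ with probability tending to one. We work on this event. Put $\zeta_i=\Delta U_i1_{\{|\Delta U_i|\le u\}}-\Delta U_i^c$, and use Lemma A.1 on $[t_{i-1},t_i]$ with $\varpi=1/2$.

If $|\Delta J_i|\le u/2$, then $\zeta_i=\Delta J_i$. In all cases $|\zeta_i|\le3u/2$. Hence $|\zeta_i-\Delta M_i|\le2R_i$ and $|\zeta_i|\le3(u\wedge|\Delta J_i|)$. Lemma A.1 and (4.1) give
$$T^{-1/2}\max_i\Big|\sum_{l\le i}\zeta_l\Big|=O_{\mathbb P}(u^{1-r/2}+\sqrt T\,u^{1-r})=o_{\mathbb P}(m^{-1/2}),\qquad \frac mT\sum_i|\zeta_i|^2=o_{\mathbb P}(1). \tag{A.4}$$

The variables $\Delta S_i\Delta S_i^\top-\int_{t_{i-1}}^{t_i}\Gamma_tdt$ and $g_i\Delta S_i$ are martingale differences with second moments at most $K\Delta^2$. Their block sums, multiplied by $m/T$, have second moments at most $Km/n$. Since $m^2/n\to0$, they are $o_{\mathbb P}(1)$ uniformly in $j$.

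Put $\kappa_j=\frac mT\sum_{i\in I_j}g_i^2$. A translate of $I_j$ meets at most three blocks, so Jensen's inequality in (A.3) gives
$$\max_j\kappa_j\le3\max_j\frac mT\sum_{i\in I_j}(\Delta Z_i)^2=O_{\mathbb P}(1).$$
With (A.4) and the Cauchy-Schwarz inequality we obtain, uniformly in $j$,
$$C_j=\Lambda(\overline\Gamma_j+\kappa_j\mathbf e_2\mathbf e_2^\top)\Lambda^\top+o_{\mathbb P}(1). \tag{A.5}$$
Thus $C_j$, $P$, $G_j$ and their inverses are $O_{\mathbb P}(1)$, uniformly in $j$.

**Step 2: the feedback.** Suppose that all the $G_j$ have eigenvalues in $[1/\kappa,\kappa]$. For large $\kappa$ and $n$, this has probability arbitrarily close to one. Constants in this step may depend on $\kappa$. The recursions (4.2) read
$$\begin{aligned}a_{j+1}&=a_j+\gamma(G_j^{11}-a_j),\\ d_{j+1}&=d_j+\gamma\{(-\lambda_j,1)G_j(-\lambda_j,1)^\top-d_j\},\\ \lambda_{j+1}&=\lambda_j+\frac{\gamma G_j^{11}}{\sqrt{a_jd_j}}\Big(\frac{G_j^{12}}{G_j^{11}}-\lambda_j\Big).\end{aligned} \tag{A.6}$$

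By induction, $a_j\in[1/\kappa,\kappa]$ and $d_j\ge1/\kappa$. Once $\gamma\kappa^2\le1$, the third line is also a convex combination. Hence $|\lambda_j|\le\kappa^2$, and then $d_j\le\kappa(1+\kappa^4)$. It follows that $\|H_j\|+\|Q_j\|\le K$ and $\|H_{j+1}-H_j\|\le K\gamma$.

Now $\sum_{j=2}^lQ_j^{12}=\lambda_{l+1}/\gamma$, and Lemma A.2 applies to both diagonal entries. Therefore
$$\Big\|\sum_{j=2}^l(Q_j-I)\Big\|\le K(\gamma^{-1}+m\gamma)=2K\sqrt m .$$
Since $A_jC_jA_j^\top=P^{-1}Q_jP^{-\top}$ and $P^{-1}P^{-\top}=C_1$, we have proved
$$\max_{l\le m}\Big\|\frac1m\sum_{j\le l}A_jC_jA_j^\top-\frac lmC_1\Big\|=o_{\mathbb P}(1), \tag{A.7}$$
$$\max_j\|A_j\|=O_{\mathbb P}(1),\qquad \sum_{j<m}\|A_{j+1}-A_j\|=O_{\mathbb P}(\sqrt m). \tag{A.8}$$
Summation by parts with (A.4) and (A.8) gives, uniformly in $i$,
$$V_i=T^{-1/2}\sum_{l\le i}A_{j(l)}\Lambda(\Delta S_l+g_l\mathbf e_2)+o_{\mathbb P}(1). \tag{A.9}$$
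Note that $A_j$ is known at the start of block $j$.

**Step 3: the DF functional.** Put $\mathsf q=\sum_i(\Delta\widehat\epsilon_i)^2$ and $\mathsf s=n^{-1}\sum_i\widehat\epsilon_{i-1}^2$. Then
$$\Psi=\frac{\mathsf a}{\sqrt{\mathsf q\mathsf s-\mathsf a^2/n}},\qquad \mathsf a=\sum_i\widehat\epsilon_{i-1}\Delta\widehat\epsilon_i=\tfrac12(\widehat\epsilon_n^2-\widehat\epsilon_0^2-\mathsf q). \tag{A.10}$$

Let $L$ be the lower triangular Cholesky factor of $C_1$. Replacing $V$ by $L^{-1}V$ multiplies the residuals by a constant, so it leaves $\Psi$ unchanged. By (A.7), the realized covariance of $L^{-1}V$ tends to $I$.

Suppose that $(L^{-1}V_{\lfloor nv\rfloor})_{v\le1}$ converges weakly to a continuous semimartingale $w$ with bracket $vI$. Almost surely no nonzero linear combination of $w^1$ and $w^2$ is constant. So (A.10) and the continuous mapping theorem give $\Psi\to^d\mathcal D(w)$.

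**Step 4: proof of (i).** Here $g_i=0$ and $\kappa_j=0$. By (A.9), $L^{-1}V$ is uniformly close to a sampled continuous local martingale. (The matrix $L$ is known after the first block, and $A_1=0$.) At the end of block $l$, the bracket of this martingale is
$$\frac1m\sum_{j\le l}L^{-1}A_j\Lambda\overline\Gamma_j\Lambda^\top A_j^\top L^{-\top}=\frac lmI+o_{\mathbb P}(1),$$
uniformly in $l$, by (A.5) and (A.7). By monotonicity, the bracket at time $vT$ tends to $vI$. Thus $L^{-1}V$ converges weakly to $W$, and Step 3 concludes.

**Step 5: proof of (ii).** Put $\beta_n=n(1-\rho)$. Cut the sample into at most $\beta_n+1$ segments of at most $\lceil1/(1-\rho)\rceil$ steps. On a segment starting at $i_0$, summation by parts gives
$$|\epsilon_i|\le|\epsilon_{i_0}|+2\max_l|Z_l-Z_{i_0}|,$$
with the maximum taken over the segment. Both terms have fourth moments at most $K(T/\beta_n)^2$. Hence $T^{-1/2}\max_i|\epsilon_i|=O_{\mathbb P}(\beta_n^{-1/4})$. With $\mathbf a=(1,\alpha_0)^\top$ and $\widetilde X=T^{-1/2}(X^c-X_0)$, (A.4) yields
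$$\widetilde U_i=\mathbf a\widetilde X_i+\mathcal R_i,\qquad \max_i|\mathcal R_i|=o_{\mathbb P}(m^{-1/2}).$$

Comparing $\mathbf n$ with a unit vector orthogonal to $\mathbf a$, we get
$$|\mathbf n^\top\mathbf a|\max_{i\in I_1}|\widetilde X_i|\le2\max_i|\mathcal R_i|.$$
On the first block, $\sqrt m\widetilde X$ has bracket $\overline\Gamma_1^{11}$. By [V] and the Dambis-Dubins-Schwarz theorem, the supremum of $\sqrt m|\widetilde X|$ there is bounded below in probability. Restricting it to the sampling times changes it by $O_{\mathbb P}(\sqrt m\,n^{-1/4})=o_{\mathbb P}(1)$, by the moment bound in (A.1). Therefore $\mathbf n^\top\mathbf a\to^{\mathbb P}0$, and the first coordinate of $P\mathbf a$ is $o_{\mathbb P}(1)$.

The second column of $H_j-d_j^{-1/2}I$ is zero. Consequently $A_j\mathbf a=d_j^{-1/2}\mathbf a+o_{\mathbb P}(1)$, uniformly in $j\ge2$. This error is predictable, so it contributes to $V$ a local martingale with vanishing bracket. The contribution of $\mathcal R$ vanishes by (A.8) and summation by parts. Hence, uniformly in $i$,
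$$V_i=\mathbf a\,\Xi_i+o_{\mathbb P}(1),\qquad \Xi_i=\sum_{l\le i,\ j(l)\ge2}d_{j(l)}^{-1/2}\Delta\widetilde X_l.$$

The continuous local martingale underlying $\Xi$ has bracket $\overline\Gamma_j^{11}/(md_j)$ on each block $j\ge2$. By [V], Step 2 and the same time change, $\Xi$ is tight, and its limit points are continuous, start at zero and are almost surely not constant. Its empirical variance is thus bounded below in probability.

It follows that the regression slope is $\alpha_0+o_{\mathbb P}(1)$ and that $\max_i|\widehat\epsilon_i|=o_{\mathbb P}(1)$. On the other hand, (A.7) shows that $\mathsf q$ and $1/\mathsf q$ are $O_{\mathbb P}(1)$. In (A.10), the numerator is $-\mathsf q/2+o_{\mathbb P}(1)$ and the denominator tends to zero. This proves (ii).

**Step 6: proof of (iii).** Now $\mathbb E\sum_j\kappa_j\le Km/n\to0$. Put $f=\sigma^2/\sigma_{0+}^2$. By (A.5), [P] and $PC_1P^\top=I$,
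$$m^{-1}\sum_j\|G_j-f_{j/m}I\|\to^{\mathbb P}0.$$

On the event of Step 2, each line of (A.6) has the form $z_{j+1}=z_j+\gamma_j(z_j^\circ-z_j)$ with $\gamma/K\le\gamma_j\le K\gamma\le1$. For a step function $\bar f$ on $[0,1]$, write $\bar f_j=\bar f(j/m)$. Then
$$|z_{j+1}-\bar f_{j+1}|\le(1-\gamma/K)|z_j-\bar f_j|+K\gamma|z_j^\circ-\bar f_j|+|\bar f_{j+1}-\bar f_j|.$$
Summing over $j$ gives
$$\frac1m\sum_j|z_j-\bar f_j|\le\frac{K^2}m\sum_j|z_j^\circ-\bar f_j|+\frac{K_{\bar f}}{m\gamma}.$$

The function $f$ is a uniform limit of step functions. We apply the last bound to $a_j$ with target $f$, then to $\lambda_j$ with target $0$, and then to $d_j$ with target $f$. This yields
$$m^{-1}\sum_j\|A_j-(\sigma_{0+}/\sigma_{j/m})I\|^2\to^{\mathbb P}0.$$
We may therefore replace $A_j$ by $(\sigma_{0+}/\sigma_{j/m})I$ in (A.9). Indeed, the martingale part of the error has vanishing bracket, and the other part vanishes because $\max_i|g_i|\le2\beta n^{-1}\max_i|Z_i|=O_{\mathbb P}(\sqrt T/n)$.

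Let $L_\Omega$ be the Cholesky factor of $\Omega$, and put $\mathcal B=L_\Omega W$. By [P] and the convergence of brackets,
$$T^{-1/2}\Big(\sum_{l\le\lfloor n\cdot\rfloor}\sigma_{j(l)/m}^{-1}\Delta S_l,\ Z_{\lfloor n\cdot\rfloor}\Big)\to^d\Big(\mathcal B,\int_0^\cdot\sigma\,d\mathcal B^2\Big).$$
Since $\epsilon_i=Z_i-\frac\beta n\sum_{l<i}\rho^{i-1-l}Z_l$, the process $T^{-1/2}\epsilon_{\lfloor n\cdot\rfloor}$ converges jointly to $\mathcal E_t=\int_0^te^{-\beta(t-z)}\sigma_z\,d\mathcal B_z^2$. Finally $L=\sigma_{0+}\Lambda L_\Omega+o_{\mathbb P}(1)$. So $L^{-1}V$ converges weakly to
$$L_\Omega^{-1}\Big(\mathcal B-\beta\mathbf e_2\int_0^\cdot\sigma_t^{-1}\mathcal E_t\,dt\Big)=(W^1,W^{2,\beta})^\top,$$
and Step 3 concludes. ∎

### A.4 Proof of Theorem 4.3

**Part (i).** We apply Theorem 4.1 with $n'$ and $T'=n'\Delta\le\Delta^{(r\wedge1)-1}/\log^3n$. Since $\vartheta_n\le\Delta$, (2.3) shows that $n'$ exceeds a positive power of $n$. For both choices of $u$, we have $T'u^{2-2r}\le1/\log n$, $mu^{2-r}\to0$, and eventually $\sqrt\Delta\log n'\le u\le1$. So (4.1) holds. Under the stated alternatives, $n'(1-\rho)\ge\frac12\log n$, which dominates $m^2$.

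**Part (ii).** Let $X$ and $Z$ be independent standard Brownian motions, and let $\alpha_0=c_0=0$. Put $\varepsilon_i=\Delta Z_i/\sqrt\Delta$ and $y_i=\Delta Y_i/\sqrt\Delta$. Under $\rho=\rho_n$ we have $\Delta\epsilon_i/\sqrt\Delta=\theta_i+\varepsilon_i$, where
$$\theta_1=0,\qquad \theta_{i+1}=\rho_n\theta_i-(1-\rho_n)\varepsilon_i. \tag{A.11}$$
Each $\theta_i$ is centered Gaussian with variance at most $1-\rho_n$. For each $n$ we use one of three constructions.

*Case $\vartheta_n=1/n$.* Take no jumps. The Kullback-Leibler divergence between the two laws is $\frac12\sum_i\mathbb E\theta_i^2\le\log^{-2}n$, and Pinsker's inequality applies.

*Case $r\ge1$ and $\vartheta_n=\Delta$.* Take no jumps under the alternative. Under the null, define $\theta_i$ by (A.11) and use (A.2) with $\mathsf d_i=\sqrt\Delta\,\theta_i$. The observations are identical in the two models. Here $b_t=\int_{|x|\le1}xF_t(dx)$, so the left side of (2.2) is at most $2\mathbb E|\mathsf d_i|/\Delta\le2/\log n$.

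*Case $r<1$ and $\vartheta_n=\Delta^{2-r}$.* Under the alternative, take $\mathsf d_i=\sqrt\Delta\,\zeta_i^-(\theta_i)$, drawn conditionally independently according to Lemma A.3. Then $y_i=\theta_i+\varepsilon_i+\zeta_i^-(\theta_i)$. Let $\Pi(\theta,y,\cdot)$ be the conditional law of $\rho_n\theta-(1-\rho_n)\varepsilon$ given $\theta+\varepsilon+\zeta^-(\theta)=y$.

Under the null, start from $\theta_1=0$ and take $\mathsf d_i=\sqrt\Delta\,\zeta_i^+(\theta_i)1_{\{|\theta_i|\le n\}}$, so that $y_i=\varepsilon_i+\mathsf d_i/\sqrt\Delta$. Then draw $\theta_{i+1}$ from $\Pi(\theta_i,y_i,\cdot)$ using auxiliary randomness.

When $|\theta_i|\le n$, the two transition kernels from $\theta_i$ to $(y_i,\theta_{i+1})$ differ by at most $Kn^{-4}$ in total variation. Under the alternative, $\mathbb P(\max_i|\theta_i|>n)\le Kn^{-3}$. Coupling step by step, the laws of the two chains differ by at most $Kn^{-3}$.

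It remains to check (2.2). Under the alternative $\mathbb E|\theta_i|\le\sqrt{1-\rho_n}$. Under the null, the coupling gives $\mathbb E|\theta_i|1_{\{|\theta_i|\le n\}}\le\sqrt{1-\rho_n}+Kn^{-2}$. By (A.2) and Lemma A.3, in both models the left side of (2.2) is at most
$$K\Delta^{r/2-1}\sqrt{\log n}\,\big(\sqrt{1-\rho_n}+n^{-2}\big)\to0.\qquad∎$$

### A.5 Proof of Theorem 3.1

We return to the notation of Section 3. Note that $\sqrt h=ks$ and $\chi=\ell^2hu^{-r}$. By (3.2), $u\to0$. Since $Nh\ge T/8$, we eventually have $N\chi\ge\ell^2/8$.

**Step 1: the continuous parts.** Put
$$x_j=\frac{X^c_{o+2k}-X^c_{o+k}}{\sqrt h},\qquad z_j=\frac{D_jX^c}{\sqrt h},\qquad e_j=\frac{D_j\epsilon}s=e_j^+-e_j^-+e_j^0,$$
where
$$e_j^-=h^{-1/2}\sum_{i=1}^k\epsilon_{o+i},\qquad e_j^0=h^{-1/2}\sum_{i=1}^k\rho^{k+i}\epsilon_{o+2k}.$$
Then $e_j^+=h^{-1/2}\sum_{l=o+2k+1}^{o+4k}\varphi_l\Delta Z_l$ with deterministic $\varphi_l\in[0,K_0]$, and $\varphi_l\ge1$ for $l>o+3k$. Since $k\ge\log^2n$, the $L^8$ norm of $e_j^0$ decreases faster than any power of $n$.

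Each of $x_j$, $z_j$, $e_j^\pm$ is the terminal value of an integral as in (A.1). So they have bounded eighth moments, and their running suprema are $o_{\mathbb P}(\ell)$ uniformly in $j$.

The variable $e_j^-$ is known at time $t_{o+k}$, and $x_j$ is known at time $t_{o+2k}$. Hence $y_j=x_j(e_j^+-e_j^-)$ is a martingale difference for $\mathcal G_j=\mathcal F_{t_{4kj}}$, with $\mathbb Ey_j^4\le K$.

Let $\Upsilon_j=h^{-1}\int_{t_{o+k}}^{t_{o+2k}}\Gamma_t^{11}dt$. The operator $D_j$ gives weight one to the returns of the second quarter. So $\Upsilon_j$ is the mutual bracket of $x_j$ and $z_j$, and it is a lower bound for the bracket of $z_j$. A product minus its bracket is a martingale difference with bounded variance. By [E],
$$\frac1N\sum_jx_jz_j\ge\frac1{K_0}-o_{\mathbb P}(1),\qquad \frac1N\sum_jz_j^2\ge\frac1{K_0}-o_{\mathbb P}(1). \tag{A.12}$$

**Step 2: the preliminary estimator.** Put
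$$x_j'=\xi_j/\sqrt h,\qquad z_j'=D_jX/\sqrt h,\qquad e_j'=(D_jY-\alpha_0D_jX)/s.$$
Let $\eta_j$ be $(1+K_0)/s$ times the oscillation of $J$ on block $j$. Then
$$|x_j'-x_j|\vee|z_j'-z_j|\le\eta_j/k,\qquad |e_j'-e_j|\le\eta_j,\qquad \mathbb E(\eta_j\wedge\ell)^2\le K\chi, \tag{A.13}$$
where the last bound is Lemma A.1.

When $|z_j|\le\ell$, we have $|\sqrt{w_j}-|z_j||\le\eta_j\wedge\ell$. So (A.12) gives $N^{-1}\sum_jw_j\ge1/K_0-o_{\mathbb P}(1)$.

The $j$-th ratio differs from $\alpha_0$ by $e_j'/(kz_j')$. If this exceeds $A/k$ in absolute value, with $A\ge1$, then
$$w_j\le(e_j'/A)^2\wedge\ell^2\le2e_j^2/A^2+2(\eta_j\wedge\ell)^2.$$
The expected total weight of such blocks is at most $KN(A^{-2}+\chi)$. For large $A$ and $n$ they thus carry less than half of the weight, with probability close to one. Hence $k(\widetilde\alpha-\alpha_0)=O_{\mathbb P}(1)$.

**Step 3: the effect of the jumps.** Let $\Omega_A$ be the event that $k|\widetilde\alpha-\alpha_0|\le A$ and $\max_j(|x_j|\vee|z_j|\vee|e_j|)\le\ell/(8A)$. By Steps 1 and 2, it suffices to work on $\Omega_A$ with $A\ge1$ fixed and $k\ge A$. Constants may now depend on $A$.

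Block $j$ is kept exactly when
$$|x_j'|\vee|z_j'|\vee|e_j'-k(\widetilde\alpha-\alpha_0)z_j'|\le\ell.$$
If $\eta_j\le\ell/4$, then $|x_j'|\vee|z_j'|\le3\ell/(8A)$ and $|e_j'|\le3\ell/8$, so the block is kept. On every kept block, $|e_j'|\le(1+A)\ell$. Write $(\widehat x_j,\widehat z_j,\widehat e_j)=\mathbf 1_j(x_j',z_j',e_j')$. These two facts give
$$|\widehat x_j-x_j|+|\widehat z_j-z_j|+|\widehat e_j-e_j|\le K(\eta_j\wedge\ell). \tag{A.14}$$

We claim that
$$\max_{l\le N}\Big|\sum_{j\le l}(\widehat x_j\widehat e_j-y_j)\Big|=O_{\mathbb P}(N\chi). \tag{A.15}$$
The terms involving $e_j^0$ are negligible. Expand
$$\widehat x_j\widehat e_j-x_je_j=x_j(\widehat e_j-e_j)+e_j(\widehat x_j-x_j)+(\widehat x_j-x_j)(\widehat e_j-e_j).$$
The last term contributes $O_{\mathbb P}(N\chi)$, by (A.13) and (A.14).

Define $x_j^M$ and $e_j^M$ as $x_j'$ and $e_j'$, with $M$ in place of $U$. Apply Lemma A.1 to block $j$ with $\varpi=1/(4+4K_0)$. Off $E_j$ the block is kept and $J^>$ does not move, while on $E_j$ we use (A.14). This gives
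$$|\widehat x_j-x_j-x_j^M|+|\widehat e_j-e_j-e_j^M|\le KR_j/s,\qquad \ell\,\mathbb ER_j/s\le K\chi.$$
Since $|x_j|\vee|e_j|\le\ell$ on $\Omega_A$, it remains to bound the partial sums of $x_je_j^M+(e_j^+-e_j^-)x_j^M$. We do this on the whole probability space.

Stop the martingales defining $x_j$ and $e_j^\pm$ when they reach $\pm\ell$. With probability tending to one, none of them is changed. After stopping, the three products are $\mathcal G_j$-martingale differences. For $x_je_j^M$, this is the orthogonality of continuous and purely discontinuous martingales. For $e_j^\pm x_j^M$, it follows from the order in time of the two factors.

By Lemma A.1, their variances are at most $K\ell^2\chi$. Doob's inequality bounds the partial sums by $O_{\mathbb P}(\ell\sqrt{N\chi})$, which is $O_{\mathbb P}(N\chi)$ because $N\chi\ge\ell^2/8$. This proves (A.15).

**Step 4: proof of (i).** By (A.13) and (A.14),
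$$N^{-1}\sum_j|\widehat x_j\widehat z_j-x_jz_j|=O_{\mathbb P}(\sqrt\chi). \tag{A.16}$$
Combining (A.12), (A.15) and (A.16),
$$k(\widehat\alpha-\alpha_0)=\frac{\sum_j\widehat x_j\widehat e_j}{\sum_j\widehat x_j\widehat z_j}=O_{\mathbb P}(N^{-1/2}+\chi),$$
which is (i).

**Step 5: proof of (ii).** Let $v_g=\frac mN\sum_{g(j)=g}y_j^2$. Define $a_g^\circ$ as $a_g$, with $v_g$ in place of $\widehat v_g$. Then $\mathbb Ev_g^2+\mathbb Ea_g^\circ\le K$.

Conditioning first at time $t_{o+2k}$, and using $\varphi_l\ge1$ on the last quarter, we get $\mathbb E[y_j^2\mid\mathcal G_{j-1}]\ge K_0^{-2}$. Put $c=K_0^{-2}/2$. Since $m^2/N\to0$, Chebyshev's inequality shows that $\min_gv_g\ge c$, and hence $\min_ga_g^\circ\ge c$, with probability tending to one. Lemma A.2 then gives $m^{-1}\sum_gv_g/a_g^\circ\to^{\mathbb P}1$. The weights $a^\circ_{g(j)}\vee c$ are predictable, so McLeish's theorem yields
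$$N^{-1/2}\sum_j(a^\circ_{g(j)})^{-1/2}y_j\to^d\mathcal N(0,1). \tag{A.17}$$

Next, $\widehat v_g$ is $v_g$ with $y_j$ replaced by $\widehat y_j=\widehat x_j\{\widehat e_j-k(\widehat\alpha-\alpha_0)\widehat z_j\}$. By (A.13), (A.14), part (i) and $p\ge4$,
$$\frac1N\sum_j(\widehat y_j-y_j)^2=O_{\mathbb P}(\ell^2\chi+\ell^4/N)=O_{\mathbb P}(N^{-1/5}).$$
By the Cauchy-Schwarz inequality, $\max_g|\widehat v_g-v_g|=O_{\mathbb P}(mN^{-1/10})$. The same bound follows for $\max_g|a_g-a_g^\circ|$.

Now
$$\mathcal I_n(\widehat\alpha^*-\alpha_0)=N^{-1/2}\sum_ja_{g(j)}^{-1/2}\widehat x_j\widehat e_j.$$
By (A.15), replacing $\widehat x_j\widehat e_j$ by $y_j$ costs $O_{\mathbb P}(m\sqrt N\chi)=o_{\mathbb P}(1)$. Replacing $a_g$ by $a_g^\circ$ then costs $o_{\mathbb P}(1)$, because $\sum_g|N^{-1/2}\sum_{g(j)=g}y_j|=O_{\mathbb P}(\sqrt m)$. The normal limit follows from (A.17).

Finally,
$$\frac{\mathcal I_n}{k\sqrt N}=\frac1m\sum_ga_g^{-1/2}\,\frac mN\sum_{g(j)=g}\widehat x_j\widehat z_j.$$
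By Step 1 and (A.16), the inner averages are at least $1/K_0-o_{\mathbb P}(1)$, uniformly in $g$. By Jensen's inequality, $m^{-1}\sum_ga_g^{-1/2}\ge(m^{-1}\sum_ga_g)^{-1/2}$, which is bounded below in probability. This gives the bound on $1/\mathcal I_n$. ∎

### A.6 Proof of Theorem 3.2

Since $T\ge1$, we have $k_*\le n$. Moreover,
$$nk_*\psi_n^2=T\Delta^{1-r}k_*^{1+r}\ge1,\quad\text{with equality if }k_*>1. \tag{A.18}$$

**Part (i).** Clearly $N\to\infty$. We have $\chi=\ell^{2-r}k^{1+r/2}\Delta^{1-r/2}$ with $\ell\le\log n$.

If $k_*<\log^{10}n$, then $k=\lceil\log^2n\rceil$, and $\chi\to0$ by (2.3). Otherwise $k\le2k_*/\log^8n$, and (A.18) gives
$$N\chi^2\log^2N\le T\Delta^{1-r}k^{1+r}\log^6n\le K/\log^2n.$$
In both cases $(nk)^{-1/2}\le\psi_n\log^4n$ and $ku^{2-r}\le K\psi_n\log^2n$. Theorem 3.1 concludes.

**Part (ii).** Put $\delta=\psi_n/\log^2n$. It suffices to find two models in $\mathcal P_n(r)$ with $\rho=0$, one with $\alpha_0=0$ and one with $\alpha_0=\delta$, whose observation laws are at total variation distance $o(1)$. We take $c_0=X_0=0$.

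**Step 1: construction for $r<1$.** Let $X$ and $Z^\circ$ be independent standard Brownian motions. For integers $t$, put $x_t=X_{t\Delta}/\sqrt\Delta$ if $t\ge0$, and $x_t=0$ if $t<0$. Let $k$ now be the largest power of two not exceeding $k_*$, and let $\bar n$ be the smallest power of two with $\bar n\ge n$.

Draw $\varsigma$ uniformly on $\{0,\dots,\bar n-1\}$, independently of everything else. The set $\mathcal T=\{-\varsigma,\dots,2\bar n-\varsigma-1\}$ contains $\{0,\dots,n-1\}$. For a power of two $d$ and $t\in\mathcal T$, put
$$x_t^{(d)}=x_{d\lfloor(t+\varsigma)/d\rfloor-\varsigma}.$$
Then $x^{(2\bar n)}=0$.

Cut $\mathcal T$ into consecutive intervals of length $2d$. On the first half of each, $x^{(d)}-x^{(2d)}$ vanishes. On the second half $\mathsf I=\{t_{\mathsf I},\dots,t_{\mathsf I}+d-1\}$, it equals $x_{t_{\mathsf I}}-x_{t_{\mathsf I}-d}$. Summing over $d=k,2k,\dots,\bar n$, we obtain
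$$\delta x=\delta(x-x^{(k)})+\sum_{\mathsf I}\theta_{\mathsf I}v_{\mathsf I},\qquad v_{\mathsf I}=d^{-1/2}1_{\mathsf I},\qquad \theta_{\mathsf I}=\delta\sqrt d\,(x_{t_{\mathsf I}}-x_{t_{\mathsf I}-d}).$$
There are at most $4n$ intervals $\mathsf I$. Each $v_{\mathsf I}$ is a unit vector, and $\mathbb E[|\theta_{\mathsf I}|\mid\varsigma]\le\delta d$.

Given $(X,\varsigma)$, draw independent variables $\zeta_{\mathsf I}^\pm=\zeta^\pm(\theta_{\mathsf I})$ according to Lemma A.3. Define
$$J^{\pm}_{t+1}=\sqrt\Delta\sum_{\mathsf I}\zeta_{\mathsf I}^\pm v_{\mathsf I}(t),\qquad 0\le t<n.$$
This vanishes for $t=0$, and it depends on $X$ only up to time $t\Delta$. So its increments can be realized by jumps as in (A.2).

The first model has $\alpha_0=0$, $Z=Z^\circ$ and $J^Y=J^+$. The second has $\alpha_0=\delta$, $Z=Z^\circ-\delta X$ and $J^Y=J^-$. In both, $J^X=0$ and $\Gamma$ is a constant matrix tending to $I$.

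**Step 2: the jump bound.** The terms of length $d$ can change between $t-1$ and $t$ only if $d$ divides $t+\varsigma$. This has probability $1/d$, and then a single interval $\mathsf I$ of that length starts or ends. There are $O(\log n)$ lengths. By subadditivity of $|z|^r$, Lemma A.3 and (A.2), the left side of (2.2) is at most
$$K\Delta^{r/2-1}\sum_d\frac1d\,d^{-r/2}\,\delta d\sqrt{\log n}\le K\frac{\delta\log^{3/2}n}{\Delta^{1-r/2}k^{r/2}}\le\frac K{\sqrt{\log n}}.$$
So both models belong to $\mathcal P_n(r)$ for large $n$.

**Step 3: the distance.** Put $y_t=Y_{t+1}/\sqrt\Delta$ and $\varepsilon_t=\Delta Z^\circ_{t+1}/\sqrt\Delta$ for $0\le t<n$. The two models give
$$y=\varepsilon+\sum_{\mathsf I}\zeta_{\mathsf I}^+v_{\mathsf I}\qquad\text{and}\qquad y=\varepsilon+\delta(x-x^{(k)})+\sum_{\mathsf I}(\theta_{\mathsf I}+\zeta_{\mathsf I}^-)v_{\mathsf I}.$$
Condition on $(X,\varsigma)$, whose law is the same in both.

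Removing the shift $\delta(x-x^{(k)})$ changes the law of $y$ in total variation by at most the Euclidean norm of that shift. By (A.18), this norm has second moment at most $\delta^2n(k-1)\le\log^{-4}n$.

Next, extend $\varepsilon$ to a standard normal vector indexed by $\mathcal T$. This cannot decrease the distance. Replace $\zeta_{\mathsf I}^+$ by $\theta_{\mathsf I}+\zeta_{\mathsf I}^-$, one interval at a time. The component of $\varepsilon$ along $v_{\mathsf I}$ is standard normal and independent of all the other summands. So each replacement costs at most $Kn^{-4}$, by Lemma A.3. The total distance is at most $\log^{-2}n+Kn^{-3}$.

**Step 4: the case $r\ge1$.** Here $\psi_n=\Delta^{1-r/2}$. Put $q=2\delta$. Let $\iota_i$ be Bernoulli variables with parameter $q$, let $\mathsf g_i,\mathsf g_i'$ be $\mathcal N(0,\Delta/2)$ variables, and let $Z$ be a standard Brownian motion, all independent. We give two models whose observations have exactly the law of
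$$\Delta X_i=\mathsf g_i+\mathsf g_i',\qquad Y_i=\sum_{l\le i}\iota_l\mathsf g_l+\Delta Z_i. \tag{A.19}$$

In the first, $\alpha_0=0$ and the $\iota_i$ are known at time zero. On $(t_{i-1},t_i]$, $X^c$ has variance rate $1-\iota_i/2$. If $\iota_i=1$, both prices jump by $\mathsf g_i$ at a uniform time, and the size is revealed at the jump. This gives (A.19), with $b=0$ by symmetry.

In the second, $\alpha_0=q/2=\delta$. The price $X=X^c$ has variance rate $2$ on the first half of each sampling interval and $0$ on the second half. With probability $q$, let $\tau_i$ be uniform on the second half, and otherwise let $\tau_i=\infty$. Put $\iota_i=1_{\{\tau_i<\infty\}}$ and $\mathsf g_i=(\Delta X_i+\mathsf g_i'')/2$. Here $\mathsf g_i''$ is an independent $\mathcal N(0,\Delta)$ variable, and both $\tau_i$ and $\mathsf g_i''$ are revealed at time $\tau_i$. Then $(\Delta X_i,\mathsf g_i,\iota_i)$ has the same law as in (A.19).

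Let $J^Y$ be constant on the first half. On the second half, let it move as the martingale $\mathbb E[\iota_i\mathsf g_i\mid\mathcal F_t]$. Its increment over the interval is $\iota_i\mathsf g_i-q\Delta X_i/2$, so (2.1) again gives (A.19). This martingale has finite variation and is therefore the compensated sum of its jumps. In particular $b_t=-\int_{|x|>1}xF_t(dx)$. It jumps at most once, by at most $|\mathsf g_i|+|\Delta X_i|$, at a time with density $2q/\Delta$.

In both models $\|\Gamma_t\|\le2$ and $\int_{t_{i-1}}^{t_i}\Gamma_t\,dt\succeq\Delta I/2$. The left side of (2.2) is at most
$$2\,\mathbb E\int|x|^rF_t(dx)\le Kq\Delta^{r/2-1}\to0.$$
Both models thus belong to $\mathcal P_n(r)$ for large $n$. ∎
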